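\documentclass[a4paper,10pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem*{thm}{Theorem}
\newtheorem*{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\sL}{\mathsf{L}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sbb}{\mathsf{b}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title[]{Maxima of Eigenfunction Sums and the Markov Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cheng, Mishne and Steinerberger observed that the extrema of a weighted sum of absolute values of Laplacian eigenfunctions single out special points of a manifold. On the unit interval this sum is
$$ f_N(x)=\sum_{k=1}^{N}\frac{|\sin k\pi x|}{k}.$$
It has local minima at the rationals, and they asked where the local maxima are. We show that the answer is given by Markov's worst approximable numbers. Every limit point $x$ of the maximizers of $f_N$ between two fixed rationals satisfies $\liminf q\|qx\|\geq 1/3$, and every class of Markov irrationals occurs as such a limit in every interval. The global maximizers accumulate exactly at $\sqrt2-1$ and $2-\sqrt2$. We also obtain an analytic description of the Markov irrationals: they are precisely the corners of the renormalized limit of $f_N$. The proofs use the transformation law of the Dedekind $\eta$-function to solve a family of maximization problems exactly.
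\end{abstract}
\maketitle

\section{Introduction}
\subsection{Introduction.} Let $-\Delta\phi_k=\lambda_k\phi_k$ be the eigenfunctions of a compact manifold $M$. Cheng, Mishne and Steinerberger \cite{cms} found that the extrema of
$$\sum_{k\leq N}\frac{1}{\sqrt{\lambda_k}}\frac{|\phi_k(x)|}{\|\phi_k\|_{L^\infty(M)}}$$
tend to lie at distinguished points. In their experiments the outliers are found by the \emph{maxima}, whereas their theorems on the square and the circle concern the \emph{minima}. The basic example is $[0,1]$ with Dirichlet conditions, where the sum is a constant multiple of
$$ f_N(x)=\sum_{k=1}^{N}\frac{|\sin k\pi x|}{k}.$$
Steinerberger \cite{stein} proved that every rational number is a strict local minimum of $f_N$ for all large $N$. The following was left open in \cite[\S 1.2]{cms}.
\begin{quote}
\textbf{Problem.} Locate the local maxima of $f_N$, and decide whether they have anything to do with badly approximable numbers and continued fractions.
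\end{quote}
A rational minimum is produced by many summands that have a corner at the same point. No summand has a corner at an irrational point, so a maximum there must come from a balance between all of them. We show that this balance can be computed exactly. It selects a very thin subset of the badly approximable numbers, namely the one that Markov found in 1879.

\subsection{Markov's irrationals.} Let $\|\cdot\|$ be the distance to the nearest integer. The Lagrange number of an irrational $x=[a_0;a_1,a_2,\dots]$ is
$$\mu(x)=\limsup_{q\to\infty}\frac{1}{q\|qx\|}=\limsup_{i\to\infty}\big([a_i;a_{i+1},\dots]+[0;a_{i-1},\dots,a_1]\big).$$
It is finite exactly when the $a_i$ are bounded, that is, when $x$ is badly approximable. Two irrationals are \emph{equivalent} if their expansions have a common tail. We call $x$ a \emph{Markov irrational} if $\mu(x)<3$. These form countably many classes of quadratic irrationals. Their Lagrange numbers are
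$$\sqrt5,\quad\sqrt8,\quad\frac{\sqrt{221}}{5},\quad\dots,\quad\sqrt{9-4/m^2},\quad\dots,$$
where $m$ runs through the entries of the solutions of $m_1^2+m_2^2+m_3^2=3m_1m_2m_3$ in positive integers.

We will use the description by words. A two-sided word in the letters $\sa,\sbb$ is \emph{balanced} if there is no finite word $v$ (possibly empty) such that both $\sa v\sa$ and $\sbb v\sbb$ occur in it. Replacing $\sa$ by $1,1$ and $\sbb$ by $2,2$ in a balanced word produces a \emph{Markov sequence}.

\begin{thm}[Markov \cite{markov}; see \cite{bombieri,reut} for this form]
Every Markov sequence $(a_i)_{i\in\mathbb Z}$ satisfies $[a_0;a_1,\dots]+[0;a_{-1},\dots]\leq3$. An irrational $x$ has $\mu(x)<3$ if and only if its partial quotients eventually agree with a periodic Markov sequence.
\end{thm}

\subsection{Organization.} The three theorems are stated in \S 2, together with related work. They are proved in \S 3. In \S 4 we comment on the mechanism and on what remains open.

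\section{Three Results}

\subsection{The local maxima.} We study the maxima that survive as $N\to\infty$: we fix a window, as short as we like, and follow the highest point of $f_N$ in it.

\begin{theorem}
Let $J\subset[0,1]$ be a closed interval with distinct rational endpoints, and let $x_N$ maximize $f_N$ on $J$. Then every limit point $x$ of $(x_N)$ is irrational and satisfies
$$\mu(x)\leq 3 .$$
Conversely, let $\xi$ be a Markov irrational. Every open subinterval of $[0,1]$ contains such an interval $J$ for which $x_N$ converges to a number equivalent to $\xi$.
\end{theorem}

Thus the constant $3$ cannot be lowered, and the Lagrange numbers below $3$ that occur at maxima form the entire discrete Markov spectrum. The expansion of a limit point eventually consists of blocks $1,1$ and $2,2$.

\subsection{Corners.} Write $\ell(x)=\log|2\sin\pi x|$. We will see that $f_N(x)-\frac2\pi\sum_{k\le N}\frac1k$ converges to
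$$F(x)=\frac4\pi\sum_{m=1}^\infty\frac{\ell(mx)}{4m^2-1}\in[-\infty,\infty).$$
This function is upper semicontinuous, finite almost everywhere and equal to $-\infty$ on $\mathbb Q$. A number $s$ is a \emph{supporting slope} of $F$ at $x$ if $F(x)$ is finite and
$$F(x+h)\leq F(x)+sh+o(|h|)\qquad\mbox{as}~h\to0.$$
The supporting slopes form an interval, possibly empty. We denote its length by $\kappa(x)$ and say that $F$ has a \emph{corner} at $x$ if $\kappa(x)>0$.

\begin{theorem}
If $F$ has a supporting slope at $x$, then $\mu(x)\leq3$. Moreover,
$$F~\mbox{has a corner at}~x\qquad\mbox{if and only if}\qquad x~\mbox{is a Markov irrational}.$$
The number $\kappa(x)$ depends only on the equivalence class of $x$, and
$$\kappa\Big(\frac{1+\sqrt5}{2}\Big)+\kappa(\sqrt2)+2\sum_{\xi}\kappa(\xi)=\frac{\pi}{6},$$
where $\xi$ runs through the remaining classes of Markov irrationals.
\end{theorem}

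The definition of $F$ makes no reference to the number $3$, to quadratic forms or to continued fractions. The last formula is an analogue of McShane's identity \cite{mcshane} for the modular torus.

\subsection{The global maximum.} One might expect the highest peak at a relative of the golden ratio. It belongs to the second class on Markov's list.

\begin{theorem}
If $x_N$ maximizes $f_N$ on $[0,1/2]$, then $x_N\to\sqrt2-1$. Since $f_N(1-x)=f_N(x)$, the global maximizers on $[0,1]$ accumulate exactly at $\sqrt2-1$ and $2-\sqrt2$.
\end{theorem}

\subsection{Related work.} We know of no earlier result on the maxima of $f_N$. The closest in spirit is the theorem of Balazard and Martin \cite{bm} that the Brjuno function is minimal at the golden ratio. Balanced words appear as optimizers in Bousch's work on the doubling map \cite{bousch}. They also code the orbits of two-branch interval contractions \cite{bugeaud}, and that mechanism is used in Lemma 5. The functional equations in Lemma 2 are a boundary form of Dedekind's reciprocity law, whose relation to continued fractions is classical \cite{hickerson}. A link between Markov's theory and modular functions goes back to Cohn \cite{cohn}.

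\section{Proofs}

We first split $F$ into a main part with an exact modular symmetry and a smoother remainder (\S 3.1). We then solve the maximization problem for the main part (\S 3.2), and show that the remainder only shifts the supporting slopes (\S 3.3).

\subsection{The limit function.}

\begin{lemma}
Let $x_N$ maximize $f_N$ on a compact interval $J$. Then every limit point of $(x_N)$ maximizes $F$ on $J$.
\end{lemma}
\begin{proof}
Put $\ell_N(x)=-\sum_{k\leq N}k^{-1}\cos 2\pi kx$. The Fourier series of $|\sin\pi x|$ gives
$$F_N(x):=f_N(x)-\frac2\pi\sum_{k\leq N}\frac1k=\frac4\pi\sum_{m=1}^\infty\frac{\ell_N(mx)}{4m^2-1}.$$
Summation by parts shows that $\ell_N(x)=\log(\|x\|+1/N)+O(1)$ and that $\ell_N\to\ell$ locally uniformly off $\mathbb Z$. By Fatou's lemma, $\limsup F_N(x_N)\leq F(x)$ along any subsequence with $x_N\to x$. By dominated convergence, $F_N(y)\to F(y)$ whenever $F(y)$ is finite. The claim follows from $F_N(y)\leq F_N(x_N)$ for $y\in J$.
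\end{proof}

From now on we work with $G=\frac6\pi F$. We have $G=\Psi+P$, where
$$U(x)=\frac{6}{\pi^2}\sum_{m=1}^\infty\frac{\ell(mx)}{m^2},\qquad \Psi(x)=U(x)-\frac{x^2-3x}{2},\qquad P(x)=\frac{x^2-3x}{2}+\frac{6}{\pi^2}\sum_{m=1}^\infty\frac{\ell(mx)}{m^2(4m^2-1)}.$$
The function $U$ is even and $1$-periodic, has mean zero, and is at most $\log2$.

Call a locally integrable function with values in $[-\infty,\infty)$ \emph{regular} if it equals its essential upper limit at every point. Regular functions are upper semicontinuous, and an inequality between two of them that holds almost everywhere holds everywhere. Regularity is preserved by adding a continuous function, multiplying by a positive continuous function, and smooth changes of variable.

\begin{lemma}
The function $U$ is regular. The distribution $D=\Psi'$ satisfies, on $(0,\infty)$,
$$D(t+1)=D(t)-1,\qquad D(1/t)=-D(t),\qquad D\Big(\frac{t}{1+t}\Big)=D(t)+1.$$
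\end{lemma}
\begin{proof}
The Poisson integral of $U$ is the real part of
$$\mathcal U(z)=\frac{6}{\pi^2}\sum_{m=1}^\infty\frac{\log(1-e^{2\pi imz})}{m^2},\qquad \im z>0.$$
For $|\zeta|=1$ and $0\le r\leq1$ we have $|1-r\zeta|\geq|1-\zeta|/2$. By dominated convergence, $\re\mathcal U(x+iy)\to U(x)$ as $y\to0$ whenever $U(x)$ is finite. Hence $U(x)$ is at most the essential upper limit of $U$ at $x$. The reverse inequality is upper semicontinuity.

Recall that $\log\eta(z)=\pi iz/12+\sum_{k\geq1}\log(1-e^{2\pi ikz})$. Expanding the logarithms, we find
\begin{equation}\label{eta}
\mathcal U'(z)=-\frac{12i}{\pi}\sum_{m,k\geq1}\frac{e^{2\pi imkz}}{m}=z+\frac{12i}{\pi}\log\eta(z).
\end{equation}
So $D$ is the boundary distribution of the harmonic function $D(z)=\frac32-\frac{12}{\pi}\im\log\eta(z)$. The identities $\log\eta(-\bar z)=\overline{\log\eta(z)}$ and $\log\eta(-1/z)=\log\eta(z)+\frac12\log(-iz)$ give
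$$D(1/\bar z)=-D(z)+\frac6\pi\arg z .$$
Boundary values of harmonic functions of polynomial growth commute with the map $z\mapsto1/\bar z$ away from $0$, and $\arg z$ vanishes on $(0,\infty)$. This proves the second equation. The first is the periodicity of $U$, and the third follows from the other two.
\end{proof}

\subsection{A model problem.} For $c\in\mathbb R$ and $0\leq\theta\leq1$ let $w_\theta(t)=(\theta+(1-\theta)t)^{-2}$ and
$$W_{c,\theta}(t)=w_\theta(t)\big(\Psi(t)+ct\big)-\int_1^t w_\theta'(r)\big(\Psi(r)+cr\big)\,dr,\qquad t>0.$$
This is a regular function with derivative $(D+c)w_\theta$, and it equals $-\infty$ at the rationals. Write $\doteq$ for equality up to an additive constant. Comparing derivatives, we obtain from Lemma 2
\begin{equation}\label{flip}
W_{c,\theta}(1/t)\doteq W_{-c,1-\theta}(t),
\end{equation}
\begin{equation}\label{renorm}
W_{c,\theta}(1+t)\doteq\frac{W_{c-1,\,1/(2-\theta)}(t)}{(2-\theta)^2},\qquad
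W_{c,\theta}\Big(\frac t{1+t}\Big)\doteq\frac{W_{c+1,\,\theta/(1+\theta)}(t)}{(1+\theta)^2}.
\end{equation}
By the definition, $W_{c,\theta}(t)\to-\infty$ as $t\to1$, as $t\to0$ if $\theta>0$, and as $t\to\infty$ if $\theta=1$. By \eqref{flip}, it therefore tends to $-\infty$ at $0,1,\infty$ for all $\theta$. So it attains its maximum on each of $(0,1)$ and $(1,\infty)$, and by \eqref{renorm} these two maximization problems are of the same type as the original one. We only have to decide which side is higher, that is, to find the sign of
$$g(c,\theta)=\max_{(1,\infty)}W_{c,\theta}-\max_{(0,1)}W_{c,\theta}.$$

\begin{lemma}
There is a strictly decreasing function $\gamma:[0,1]\to\mathbb R$ such that $g(c,\theta)$ has the sign of $c-\gamma(\theta)$. It satisfies
$$\gamma(1-\theta)=-\gamma(\theta)\qquad\mbox{and}\qquad\gamma(0)=\tfrac12 .$$
For $0<\theta<1$, the function $\gamma$ and both maxima in the definition of $g$ are locally Lipschitz in their parameters.
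\end{lemma}
\begin{proof}
Both maxima are finite convex functions of $c$, so $g$ is continuous in $c$. We have $W_{c+\delta,\theta}\doteq W_{c,\theta}+\delta\int_1^tw_\theta$. If $b$ maximizes $W_{c,\theta}$ on $(1,\infty)$, it follows that
\begin{equation}\label{mono}
g(c+\delta,\theta)\geq g(c,\theta)+\delta\int_1^bw_\theta(t)\,dt\qquad\mbox{for}~\delta>0.
\end{equation}
Also $g(-c,1-\theta)=-g(c,\theta)$ by \eqref{flip}. Hence $g(\cdot,\theta)$ increases strictly from $-\infty$ to $\infty$, and its zero $\gamma(\theta)$ satisfies $\gamma(1-\theta)=-\gamma(\theta)$.

Next, $W_{-1/2,1}(t)\doteq U(t)-(t-1)^2/2$. This function is symmetric about $t=1$, and on $(1,\infty)$ it does not increase when $t$ is replaced by $t+1$. So the two maxima agree and $\gamma(1)=-1/2$.

Now let $\theta<\theta'$ and $c=\gamma(\theta)$, and write $W=W_{c,\theta}$ and $\widetilde W=W_{c,\theta'}$. Then $W$ has a global maximizer $b>1$. Let $a$ maximize $\widetilde W$ on $(0,1)$. We have $\widetilde W'=\rho W'$, where $\rho=w_{\theta'}/w_\theta$ is positive and $\rho'>0$. Integration by parts gives
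$$\widetilde W(b)-\widetilde W(a)=\rho(a)\big(W(b)-W(a)\big)+\int_a^b\big(W(b)-W(t)\big)\rho'(t)\,dt>0 .$$
Thus $g(c,\theta')>0$, which means $\gamma(\theta')<\gamma(\theta)$.

Finally, let $(c,\theta)$ range over a compact rectangle in $\mathbb R\times(0,1)$. On $(0,1)$ we have $W_{c,\theta}=w_\theta\Psi+O(1)$ uniformly. So the maximizers on $(0,1)$ lie in a fixed compact subset of $(0,1)$ on which $\Psi$ is bounded. By \eqref{flip} the same is true on $(1,\infty)$. On these two sets $W_{c,\theta}(t)$ is Lipschitz in $(c,\theta)$, uniformly in $t$, and hence so are the maxima. The integral in \eqref{mono} is bounded below, so $\gamma$ is locally Lipschitz as well.
\end{proof}

The identities \eqref{renorm} define two moves on pairs $(c,\theta)$,
$$\sR:(c,\theta)\mapsto\Big(c-1,\frac1{2-\theta}\Big),\qquad \sL:(c,\theta)\mapsto\Big(c+1,\frac{\theta}{1+\theta}\Big).$$
An \emph{orbit} is a sequence $(c_n,\theta_n)$ in which each term arises from the previous one by a move. We put $\varepsilon_n=1$ if the move applied to $(c_n,\theta_n)$ is $\sR$, and $\varepsilon_n=-1$ if it is $\sL$. The orbit is \emph{admissible} if
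\begin{equation}\label{rule}
\varepsilon_n\big(c_n-\gamma(\theta_n)\big)\geq0\qquad\mbox{for all}~n.
\end{equation}
The \emph{word} of an irrational $t=[a_0;a_1,\dots]>0$ is $\sR^{a_0}\sL^{a_1}\sR^{a_2}\cdots$. It records the steps of the Stern--Brocot algorithm, which starts at $t_0=t$ and sets $t_{n+1}=t_n-1$ if $t_n>1$ (letter $\sR$) and $t_{n+1}=t_n/(1-t_n)$ if $t_n<1$ (letter $\sL$).

\begin{lemma}
An irrational $t>0$ maximizes $W_{c,\theta}$ if and only if the orbit that starts at $(c,\theta)$ and follows the word of $t$ is admissible.
\end{lemma}
\begin{proof}
Let $I_n$ be the interval determined by the first $n$ letters. By \eqref{renorm} and Lemma 3, the $n$-th inequality in \eqref{rule} says that $W_{c,\theta}$ has the same maximum on $I_{n+1}$ as on $I_n$. The intervals shrink to $t$, and $W_{c,\theta}$ is upper semicontinuous.
\end{proof}

From now on the letters $\sa$ and $\sbb$ stand for the blocks
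$$\sa=\sR\sL\qquad\mbox{and}\qquad\sbb=\sL\sR\sR\sL .$$
Both end in $\sL$. Cutting a word in these blocks one letter earlier turns them into $\sL\sR$ and $\sL\sL\sR\sR$. So its run lengths are obtained by the substitution $\sa\mapsto1,1$ and $\sbb\mapsto2,2$ of \S 1.2.

Any composition of $j$ moves maps the range $[0,1]$ of $\theta$ onto a Farey interval of length less than $1/j$. In other words, \emph{the last $j$ letters determine $\theta_n$ up to an error $1/j$}. In particular, a two-sided word determines all $\theta_n$. For a periodic balanced word $u$, let $E_u$ be the open interval of those $\tau\in(0,1/2)$ for which the orbit that follows $u$, with $c_n=\tau$ at the start of every block, satisfies \eqref{rule} strictly.

\begin{lemma}
\emph{(a)} If a two-sided admissible orbit has bounded $c_n$ and $0<\theta_n<1$, then the run lengths of its word form a Markov sequence.

\emph{(b)} The intervals $E_u$ are nonempty. They are disjoint for words that are not shifts of each other.
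\end{lemma}
\begin{proof}
(a) Choose $\tau\in[-1/2,1/2]$ with $c_n\equiv\tau\pmod1$. Exchanging $\sL$ and $\sR$ and replacing $(c,\theta)$ by $(-c,1-\theta)$ preserves admissibility, so we may assume $\tau\geq0$. By Lemma 3 we have $|\gamma(\theta_n)|<1/2$. Hence, whenever $c_n\neq\tau$, the next move is towards $\tau$. Since the orbit is bounded and two-sided, $c_n=\tau$ at every second step, and the word splits into pairs $\sR\sL$ and $\sL\sR$. After a pair $\sL\sR$ we have $\theta_n>1/2$, so $\gamma(\theta_n)<0\leq\tau$ and the next pair is $\sR\sL$. The word is therefore a word in $\sa$ and $\sbb$.

At the start of a block we have $0<\theta<1/2$, and \eqref{rule} reads
\begin{equation}\label{block}
\tau\geq\gamma(\theta)\quad\mbox{if the block is}~\sa,\qquad\qquad\tau\leq\gamma(\theta)\quad\mbox{if the block is}~\sbb.
\end{equation}
The blocks $\sa$ and $\sbb$ act on such $\theta$ by the increasing maps
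\begin{equation}\label{AB}
A(\theta)=\frac1{3-\theta}\in\Big(\frac13,\frac25\Big)\qquad\mbox{and}\qquad B(\theta)=\frac{2+\theta}{5+2\theta}\in\Big(\frac25,\frac5{12}\Big).
\end{equation}
So for any finite word $v$, the value $\theta'$ after an occurrence of $\sa v$ is smaller than the value $\theta''$ after an occurrence of $\sbb v$. If both $\sa v\sa$ and $\sbb v\sbb$ occurred, \eqref{block} would give $\tau\geq\gamma(\theta')>\gamma(\theta'')\geq\tau$. Thus the word is balanced.

(b) For $0<\tau<1/2$ the inequalities \eqref{rule} inside the blocks hold strictly, so only \eqref{block} matters. The values $\gamma(\theta)$ that appear there lie in $(0,1/2)$. To see that $E_u\neq\emptyset$, it therefore suffices to show that $\theta$ is larger at the start of any block $\sa$ than at the start of any block $\sbb$. Since $u$ is periodic, two such positions have different pasts. Let $v$ be the longest common ending of these pasts. As $u$ is balanced, the block $\sa$ is preceded by $\sbb v$ and the block $\sbb$ by $\sa v$. The claim now follows from \eqref{AB}.

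If $\tau\in E_u\cap E_{u'}$, the argument in (a) shows that $\sa v\sa$ and $\sbb v\sbb$ cannot both occur among the factors of $u$ and $u'$ taken together. Then the numbers of letters $\sa$ in any two such factors of equal length differ by at most one, so $\sa$ has the same frequency in $u$ and in $u'$. A periodic balanced word is determined up to a shift by this frequency. Both facts about balanced words are standard \cite[Chapter 2]{lothaire}.
\end{proof}

\subsection{Supporting slopes.}

\begin{lemma}
If $G$ has a supporting slope at $x$, then $x$ is badly approximable.
\end{lemma}
\begin{proof}
Since $G(x)$ is finite, $x$ is irrational and $U(x)$ is finite. Since $G$ is bounded above, $G(x+h)-G(x)\leq C|h|$ for all $h$. Twice the Poisson kernel at height $y$ minus the Poisson kernel at height $2y$ is
$$K_y(h)=\frac{6y^3}{\pi(h^2+y^2)(h^2+4y^2)},$$
which is positive, has integral $1$, and satisfies $\int|h|K_y(h)\,dh=O(y)$. Writing $\delta_yV=(K_y*V)(x)-V(x)$, we conclude that $\delta_yG\leq Cy$.

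Let $p/q$ be a convergent of $x$. Put $y=q^{-2}$ and define $\Lambda\geq1$ by $|x-p/q|=y/\Lambda$. We have to bound $\Lambda$. The function
$$H(z)=-\frac{12}{\pi}\log\big((\im z)^{1/4}|\eta(z)|\big)$$
is continuous and invariant under $SL_2(\mathbb Z)$, and $H(z)\geq\frac12\im z-C$. By \eqref{eta}, the derivative of $r\mapsto\re\mathcal U(x+ir)$ is $H(x+ir)+\frac3\pi\log r-r$. Therefore
$$\delta_yU=\int_0^yH(x+ir)\,dr-\int_y^{2y}H(x+ir)\,dr+O(y).$$
The point $x+ir$ is $SL_2(\mathbb Z)$-equivalent to a point of imaginary part
$$\frac{r}{|q(x+ir)-p|^2}=\frac{ry}{r^2+y^2/\Lambda^2}.$$
This lies in $[2/5,1]$ for $y\leq r\leq2y$, and it is at least $y/(2r)$ for $y/\Lambda\leq r\leq y$. Hence
$$\delta_yU\geq\frac y4\log\Lambda-Cy .$$
It remains to estimate $G-U$, which is a sum of the functions $\ell(m\,\cdot)$ with positive coefficients $O(m^{-4})$. With $\zeta=e^{2\pi imx}$ and $\varrho=e^{-2\pi my}$,
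$$\delta_y\ell(m\,\cdot)=\log\frac{|1-\varrho\zeta|^2}{|1-\varrho^2\zeta|\,|1-\zeta|}=-\log\Big|1-\frac{\zeta(1-\varrho)^2}{(1-\varrho\zeta)^2}\Big|\geq-C\min\Big(1,\frac{m^2y^2}{\|mx\|^2}\Big).$$
For $m<q$ we have $\|mx\|\geq1/(2q)$. So $\delta_y(G-U)\geq-Cy^2q^2-Cq^{-3}\geq-Cy$. Altogether $\log\Lambda\leq C$, with $C$ independent of $q$.
\end{proof}

The formal derivative of $P$ is
$$\sigma(x)=x-\frac32+\frac6\pi\sum_{m=1}^\infty\frac{\cot\pi mx}{m(4m^2-1)}.$$

\begin{lemma}
Let $x$ be badly approximable and $e(h)=P(x+h)-P(x)-\sigma(x)h$. Then $e(h)\leq o(|h|)$ as $h\to0$, and $\int_{-y}^y|e(h)|\,dh=o(y^2)$ as $y\to0$.
\end{lemma}
\begin{proof}
For $a\notin\mathbb Z$ and all real $b$,
\begin{equation}\label{ell}
\ell(a+b)-\ell(a)=\log|\cos\pi b+\cot\pi a\,\sin\pi b|\leq\pi|b|\,|\cot\pi a| .
\end{equation}
Moreover, the mean of $|\ell(a+b)-\ell(a)|$ over $|b|\leq b_0$ is at most $Cb_0/\|a\|$. For $b_0\leq\|a\|/2$ this is the mean value theorem, and otherwise it follows from $\ell=\log\|\cdot\|+O(1)$. So the $m$-th term of $P$ contributes at most $Cm^{-3}\|mx\|^{-1}\leq Cm^{-2}$ both to $e(h)/|h|$ and to $y^{-2}\int_{-y}^y|e|$. Each single term is differentiable at $x$, and both claims follow.
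\end{proof}

Let $x\in(0,1)$ be irrational, and let $(k_n,\theta_n)$ be the orbit that starts at $(0,1)$ and follows the word of $x$. Thus $k_n$ is the number of letters $\sL$ minus the number of letters $\sR$ among the first $n$. Define the possibly empty interval
$$\mathcal C(x)=\Big\{c\in\mathbb R:\ \liminf_{n\to\infty}\varepsilon_n\big(c+k_n-\gamma(\theta_n)\big)\geq0\Big\}.$$
If it contains a point $c$, then $k_n$ is bounded: for large $n$ it moves towards $-c$ whenever $|c+k_n|\geq1$.

\begin{proposition}
If $x\in(0,1)$ is badly approximable, then the set of supporting slopes of $G$ at $x$ is $\sigma(x)-\mathcal C(x)$.
\end{proposition}
\begin{proof}
After $n$ steps of the algorithm we have $x=T_n(t_n)$, where $T_n(t)=(p+p't)/(q+q't)$ maps $(0,\infty)$ onto $I_n=(p/q,p'/q')$. With $Q_n=q+q'$ we have $\theta_n=q/Q_n$ and $T_n'=Q_n^{-2}w_{\theta_n}$. Since the partial quotients of $x$ are bounded, the following hold for $n\geq1$.
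\begin{itemize}
\item The $\theta_n$ stay in a compact subset of $(0,1)$.
\item The $t_n$ stay in a compact set $X\subset(0,\infty)$ of irrationals with uniformly bounded partial quotients. The series for $U$ converges uniformly on $X$, so $\Psi|_X$ is continuous.
\item The distances from $x$ to the two endpoints of $I_n$ are comparable to $Q_n^{-2}$.
\end{itemize}
Fix $s$, and put $c=\sigma(x)-s$ and $W_n=W_{c+k_n,\theta_n}$. For $x+h=T_n(t)$, the identities \eqref{renorm} give
\begin{equation}\label{zoom}
Q_n^2\big(G(x+h)-G(x)-sh\big)=W_n(t)-W_n(t_n)+Q_n^2e(h).
\end{equation}
If $(k_n,\theta_n,t_n)\to(k,\theta,t^*)$ along a subsequence and $W=W_{c+k,\theta}$, then along this subsequence
\begin{equation}\label{conv}
W_n\to W~\mbox{in}~L^1_{\rm loc},\qquad W_n(t_n)\to W(t^*),\qquad\max W_n\to\max W .
\end{equation}

Suppose that $s$ is a supporting slope. By \eqref{zoom} and Lemma 7, the positive part of $W_n-W_n(t_n)$ tends to zero in $L^1_{\rm loc}$. Now $W_n(t)-W_n(t_n)$ differs from $k_n\int_{t_n}^tw_{\theta_n}$ by a function that is bounded in $L^1_{\rm loc}$. Integrating over a fixed interval on either side of $X$ shows that $k_n$ is bounded. For any limit as in \eqref{conv} we get $W\leq W(t^*)$ almost everywhere, hence everywhere. By Lemma 3, $c+k\geq\gamma(\theta)$ if $t^*>1$, and $c+k\leq\gamma(\theta)$ if $t^*<1$. Since $1\notin X$ and $\gamma$ is continuous on $(0,1)$, this shows $c\in\mathcal C(x)$.

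Conversely, let $c\in\mathcal C(x)$, so that $k_n$ is bounded. Consider a limit as in \eqref{conv}. Each letter of the word depends continuously on the irrational starting point. So the orbit that starts at $(c+k,\theta)$ and follows the word of $t^*$ is admissible, and $t^*$ maximizes $W$ by Lemma 4. It follows that $\max W_n-W_n(t_n)\to0$ along the full sequence. By \eqref{zoom} and Lemma 7,
$$G(x+h)-G(x)-sh\leq o(Q_n^{-2})\qquad\mbox{uniformly for}~x+h\in I_n.$$
Given a small $h\neq0$, take the largest $n$ with $x+h\in I_n$. Then $Q_n^{-2}\leq4Q_{n+1}^{-2}\leq C|h|$, so $s$ is a supporting slope.
\end{proof}

\begin{lemma}
If $G$ has a supporting slope at $x$, then $\mu(x)\leq3$.
\end{lemma}
\begin{proof}
By periodicity we may assume $0<x<1$. By Lemma 6 and the Proposition, $x$ is badly approximable and there is some $c\in\mathcal C(x)$. Choose indices $i\to\infty$ along which the upper limit defining $\mu(x)$ is attained, and center the orbit $(c+k_n,\theta_n)$ at the start of the $i$-th run. A subsequence converges to a two-sided admissible orbit to which Lemma 5(a) applies. Its run lengths $(a_i')$ form a Markov sequence, and they are the limits of the shifted partial quotients of $x$. By Markov's theorem, $\mu(x)=[a_0';a_1',\dots]+[0;a_{-1}',\dots]\leq3$.
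\end{proof}

\subsection{Proof of Theorem 1.}
\begin{proof}
By Lemma 1, a limit point $x$ maximizes $G$ on $J$. So $G(x)$ is finite, and $x$ is irrational and lies in the interior of $J$. Thus $0$ is a supporting slope, and $\mu(x)\leq3$ by Lemma 8.

For the converse, let $u$ be the periodic balanced word that belongs to $\xi$, and let $I$ be the given open interval. Consider numbers $x$ whose word consists of a finite word $v$ in $\sL,\sR$ followed by a right half of $u$. They are equivalent to $\xi$, and $\mathcal C(x)\supset E_u-k(v)$, where $k(v)$ is the number of letters $\sL$ minus the number of letters $\sR$ in $v$. It is enough to find such an $x\in I$ with
\begin{equation}\label{goal}
\sigma(x)+k(v)\in E_u .
\end{equation}
Indeed, by the Proposition all sufficiently small $s$, of either sign, are then supporting slopes. So $x$ is the only maximizer of $G$ on a small interval $J$ around it with rational endpoints, and Lemma 1 gives $x_N\to x$.

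We first solve \eqref{goal} modulo $1$, with no condition on the word. Fix a reduced fraction $p/q\in I$ and write
$$\sigma\Big(\frac pq+h\Big)=\frac{\beta}{h}+\sigma_0(h),\qquad\beta=\frac6{\pi^2}\sum_{q\mid m}\frac{1}{m^2(4m^2-1)}>0 .$$
Up to a linear term, $\sigma_0$ is a sum of functions $\chi_m$ with coefficients $O(m^{-3})$. Here $\chi_m(h)=\cot\pi m(p/q+h)$ if $q\nmid m$, and $\chi_m(h)=\cot\pi mh-1/(\pi mh)$ if $q\mid m$. Each $\chi_m$ has a limit as $h\to0$. Also
$$\int_1^2|\chi_m(yh)|^{1/2}\,dh\leq C_q\qquad\mbox{for all}~m\geq1,\ y>0,$$
because the integrand is bounded if $my\leq1/(4q)$ and $|\cot|^{1/2}$ is locally integrable. Since $\sum m^{-3/2}<\infty$, the function $h\mapsto\sigma_0(yh)$ converges in measure on $[1,2]$ to a constant as $y\to0$. At the same time $\beta/(yh)$ becomes uniformly distributed modulo $1$. As $E_u$ is open and nonempty, the set of $x^*\in I$ with $\sigma(x^*)\in E_u+\mathbb Z$ has positive measure.

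Almost every number satisfies $a_{i+1}\leq Cq_i^{1/2}$ for some $C$ and all $i$, where $q_i$ are the denominators of its convergents. Choose $x^*$ with this property as well, and $k\in\mathbb Z$ with $\sigma(x^*)+k\in E_u$. Let $v_n$ consist of the first $n$ letters of the word of $x^*$, followed by as many copies of $\sL\sL\sR$ or of $\sL\sR\sR$ as are needed to make $k(v_n)=k$. Let $x^{(n)}$ be the number whose word is $v_n$ followed by a right half of $u$. Then $x^{(n)}\to x^*$. The appended runs have bounded length, so all $x^{(n)}$ satisfy $a_{i+1}\leq C'q_i^{1/2}$ with one constant $C'$. Hence $\|mx^{(n)}\|^{-1}\leq C''m^{3/2}$ for all $m$ and $n$, and $\sigma(x^{(n)})\to\sigma(x^*)$ by dominated convergence. Thus \eqref{goal} holds for $x=x^{(n)}$ when $n$ is large.
\end{proof}

\subsection{Proof of Theorem 2.}
\begin{proof}
The first statement is Lemma 8. By Lemma 6 and the Proposition, $\kappa(x)$ equals $\pi/6$ times the length of $\mathcal C(x)$ if $x\in(0,1)$ is badly approximable, and it is zero for all other $x\in(0,1)$. Replacing a finite prefix of the word by another one changes $\theta_n$ by $o(1)$, after reindexing, and so translates $\mathcal C(x)$ by an integer. Exchanging $\sL$ and $\sR$ in a tail also reflects it. Hence $\kappa(x)$ depends only on the class of $x$. If $x$ is a Markov irrational with balanced word $u$, then $\mathcal C(x)$ contains a copy of $E_u$, so $\kappa(x)>0$.

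Conversely, suppose that $\kappa(x)>0$ and take $c$ in the interior of $\mathcal C(x)$. For some $\delta>0$, the orbit $(c_n,\theta_n)=(c+k_n,\theta_n)$ satisfies
\begin{equation}\label{margin}
\varepsilon_n\big(c_n-\gamma(\theta_n)\big)\geq\delta\qquad\mbox{for all large}~n.
\end{equation}
If $j$ is large, the last $j$ letters determine $\gamma(\theta_n)$ up to an error less than $\delta$. For large $n$, these letters and $c_n$ therefore determine the next letter. As $c_n$ takes only finitely many values, the word is eventually periodic. The limiting periodic orbit is admissible, so $\mu(x)<3$ by Lemma 5(a) and Markov's theorem.

For the identity, we show that the intervals $E_u$ cover almost all of $(0,1/2)$. The maps $A$ and $B$ in \eqref{AB} have derivative at most $4/25$ on $[0,1/2]$. So the Cantor set $\mathcal K\subset[1/3,5/12]$ that they generate has measure zero, and by Lemma 3 so does $\gamma(\mathcal K)$. Let $\tau\in(0,1/2)\setminus\gamma(\mathcal K)$. Start from any $\theta\in(0,1/2)$ and choose blocks according to \eqref{block}. The values of $\theta$ at the starts of the blocks approach $\mathcal K$, so \eqref{margin} holds. As before, the word is eventually periodic, and $\tau\in E_u$ for the limiting word $u$. With Lemma 5(b) we obtain
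$$\sum_u|E_u|=\frac12,$$
where $u$ runs through the periodic balanced words up to shifts, that is, through the classes of Markov irrationals.

Up to translation and reflection, $\mathcal C(x)$ is the set of all real $\tau$ for which the periodic orbit belonging to $u$ is admissible. If $u$ contains both letters, this set is the closure of $E_u$. For $u=\cdots\sa\sa\sa\cdots$, the class of the golden ratio, it is $[\gamma_1,1-\gamma_1]$ with $\gamma_1=\gamma((3-\sqrt5)/2)$, while $E_u=(\gamma_1,1/2)$. For $u=\cdots\sbb\sbb\sbb\cdots$, the class of $\sqrt2$, it is $[-\gamma_2,\gamma_2]$ with $\gamma_2=\gamma(\sqrt2-1)$, while $E_u=(0,\gamma_2)$. In these two cases its length is $2|E_u|$, and the identity follows.
\end{proof}

\subsection{Proof of Theorem 3.} Put $\alpha=\sqrt2-1$ and
$$\Phi(x)=\Psi(x)-x\doteq U(x)-\tfrac12\big(x-\tfrac12\big)^2 .$$
For real $\tau$ we have $\Phi(x)+\tau x=W_{\tau-1,1}(x)$. The interval $(0,1/2)$ belongs to the prefix $\sL\sL$, which takes $(\tau-1,1)$ to $(\tau+1,1/3)$. So the maximizers of $\Phi(x)+\tau x$ on $(0,1/2)$ are found by applying Lemma 4 to this pair.

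The word of $\alpha$ is $\sL\sL\sR\sR\sL\sL\sR\sR\cdots$. After the first two letters, $c_n$ alternates between $\tau\pm1$ and $\tau$. By \eqref{AB} and the symmetry between $\sL$ and $\sR$, at the steps with $c_n=\tau$ we have $\theta_n\geq7/12$ if the next letter is $\sR$, and $\theta_n\leq5/12$ if it is $\sL$. (The first values are $3/5$, $5/12$, $17/29$.) Hence
\begin{equation}\label{silver}
\alpha~\mbox{maximizes}~\Phi(x)+\tau x~\mbox{on}~(0,1/2)\qquad\mbox{whenever}~|\tau|\leq\gamma(5/12).
\end{equation}
The case $\tau=0$, averaged over $(0,1/2)$, gives $U(\alpha)\geq-1/24$.

\begin{lemma}
We have $\gamma(5/12)>1/16$.
\end{lemma}
\begin{proof}
Let $\theta=5/12$, $c=\gamma(\theta)$ and $W=W_{c,\theta}$. By \eqref{block}, the first block of a maximizer of $W$ may be either $\sa$ or $\sbb$. By \eqref{AB}, all later blocks are $\sbb$. The two resulting words belong to $\sqrt2$ and $1/\sqrt2$. So the function
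$$Z(r)=W(t)-W(1/t),\qquad t=1+1/r,$$
which is defined where $U(r)$ is finite, vanishes at $r_0=1+\sqrt2$. By Lemma 2, $D(1+1/r)=r-\frac52-U'(r)$. For any $c'$ and $\theta'$ we therefore have
\begin{equation}\label{cusp}
\frac{d}{dr}W_{c',\theta'}(1+1/r)=-\frac{r-\frac52-U'(r)+c'}{(r+1-\theta')^2}.
\end{equation}

We claim that $Z(r_0+j)\to0$ as $j\to\infty$ through the integers. The function $V=W_{0,1/2}$ satisfies $V(1/t)=V(t)$: the additive constant in \eqref{flip} vanishes because $t\mapsto1/t$ is an involution. Also $W=\rho V$ plus a continuous function, with $\rho=w_\theta/w_{1/2}$. Thus $Z(r)=(\rho(t)-\rho(1/t))V(t)+o(1)$. At $r=r_0+j$ the first factor is $O(1/j)$, and $V(t)=O(\log j)$ by \eqref{cusp}. This proves the claim.

Put $\omega(r)=(r+\theta)^{-2}-(r+1-\theta)^{-2}$, a positive decreasing function. By \eqref{flip} and \eqref{cusp},
$$Z'(r)=\big(r-\tfrac52-U'(r)\big)\omega(r)-c\big((r+\theta)^{-2}+(r+1-\theta)^{-2}\big).$$
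We integrate from $r_0$ to $r_0+j$ and let $j\to\infty$. With $Y_1=r_0+5/12$ and $Y_2=r_0+7/12$, this gives
$$c\Big(\frac1{Y_1}+\frac1{Y_2}\Big)=\int_{r_0}^\infty\big(r-\tfrac52\big)\omega(r)\,dr+\int_{r_0}^\infty\big(U(r_0)-U(r)\big)|\omega'(r)|\,dr .$$
The first integral equals
$$\log\frac{Y_2}{Y_1}-\frac{35}{12Y_1}+\frac{37}{12Y_2}>0.055 .$$
Since $U(r_0)=U(\alpha)\geq-1/24$ and $\omega(r_0)<0.0135$, the second is at least $-(\frac1{24}+\log2)\,\omega(r_0)>-0.01$. Finally $1/Y_1+1/Y_2<0.69$. So $c>0.045/0.69>1/16$.
\end{proof}

\begin{proof}[Proof of Theorem 3]
By Lemma 1 it suffices to show that $G(x)<G(\alpha)$ for all $x\in(0,1/2)$ other than $\alpha$. By \eqref{silver} and Lemma 9,
\begin{equation}\label{near}
\Phi(x)\leq\Phi(\alpha)-\tfrac1{16}|x-\alpha|\qquad\mbox{for}~0<x<\tfrac12 .
\end{equation}
For $\tau=-1/2$ the admissible word is $\sL\sL\sR\sL\sR\sL\cdots$, which belongs to $\alpha'=(3-\sqrt5)/2$. Hence $\Phi(x)\leq\Phi(\alpha')-\frac12(\alpha'-x)$ on $(0,1/2)$. Since $\Phi(\alpha')\leq\Phi(\alpha)$ and $2\alpha'-\alpha>1/3$, it follows that
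\begin{equation}\label{far}
\Phi(x)\leq\Phi(\alpha)-\tfrac14|x-\alpha|\qquad\mbox{for}~0<x\leq\tfrac13 .
\end{equation}
We compare these bounds with the growth of
$$P_0(x)=G(x)-\Phi(x)=\frac{x^2-x}{2}+\frac6{\pi^2}\sum_{m=1}^\infty\frac{\ell(mx)}{m^2(4m^2-1)}.$$
At $\alpha$, the quadratic term has derivative $d_0=\alpha-\frac12$ and the $m$-th term has derivative $d_m=\frac{6\cot\pi m\alpha}{\pi m(4m^2-1)}$. Up to errors below $10^{-4}$,
$$d_0=-0.0858,\quad d_1=0.1759,\quad d_2=-0.1064,\quad d_3=0.0191,\quad d_4=-0.0041 .$$
For $m\geq5$ let $n$ be the integer nearest to $m\sqrt2$, and put $\nu_m=|n^2-2m^2|$. Then $\|m\alpha\|\geq\nu_m/(3m)$, so $|d_m|\leq18/(\pi^2\nu_m(4m^2-1))$. By the theory of Pell's equation, $\nu_m=1$ only for $m=5,12,29,\dots$, and $\nu_m=2$ only for $m=7,17,41,\dots$. The value $3$ does not occur. Along each of the two sequences, $4m^2-1$ grows by a factor of at least $5$ at every step. As $\sum_{m\geq5}(4m^2-1)^{-1}=1/18$, we obtain
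$$\sum_{m\geq5}|d_m|\leq\frac{18}{\pi^2}\Big(\frac14\cdot\frac1{18}+\frac34\cdot\frac54\cdot\frac1{99}+\frac14\cdot\frac54\cdot\frac1{195}\Big)<0.046 .$$

By \eqref{ell}, the $m$-th term of $P_0$ increases by at most $|d_m||x-\alpha|$ between $\alpha$ and $x$. The sum of the quadratic term and the term $m=1$ has second derivative $1-2/\sin^2\pi x<0$. Each $\ell(mx)$ is concave between consecutive multiples of $1/m$. So the part of $P_0$ up to $m=4$ is concave on $(1/3,1/2)$, and there
$$P_0(x)-P_0(\alpha)\leq\big(|d_0+\dots+d_4|+0.046\big)|x-\alpha|\leq0.05\,|x-\alpha| .$$
The part up to $m=2$ is concave on $(0,1/2)$, and there
$$P_0(x)-P_0(\alpha)\leq\big(|d_0+d_1+d_2|+|d_3|+|d_4|+0.046\big)|x-\alpha|\leq0.09\,|x-\alpha| .$$
Adding the first bound to \eqref{near} and the second to \eqref{far} gives $G(x)\leq G(\alpha)-0.01\,|x-\alpha|$ on $(0,1/2)$.
\end{proof}

\section{Concluding Remarks}

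\subsection{Heuristics.} The proof describes the search for a maximum as a walk down the Farey tree. The parameter $c$ is the tilt of the graph over the current interval, and each step uphill changes it by exactly one in the opposite direction. On its own, this would make the walk zigzag and produce only the golden ratio. When the tilt is small, however, the longer of the two subintervals is preferred. This effect is measured by $\gamma$. It can turn a block $1,1$ into $2,2$, but it can do no more, because $|\gamma|\leq1/2$. By \eqref{AB} the preference is stronger after $1,1$ than after $2,2$. The two blocks are therefore mixed as evenly as possible, which is Markov's condition.

\subsection{Other profiles.} The first half of Theorem 1 and all of Theorem 2, apart from the value $\pi/6$, use little about the sine. The proofs apply to $\sum_{k\le N}\varphi(kx)/k$ for any
$$\varphi(x)=\varphi_0-\sum_{m\geq1}\varphi_m\cos2\pi mx\qquad\mbox{with}\quad0<\varphi_m=Cm^{-2}+O(m^{-4}),\quad C>0.$$
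This includes $|\sin(\pi x/2)|+|\cos(\pi x/2)|$, the profile that appears in \cite[\S 4.3]{cms} for a circle with a small local perturbation.

\subsection{Distances to nodal sets.} In \cite[\S 5.2]{cms} the sum of the distances to the nodal sets is proposed as a geometric counterpart of $f_N$. On the interval it is
$$\sum_{k\leq N}\frac{\|kx\|}{k}=\frac14\sum_{k\leq N}\frac1k+\frac{2}{\pi^2}\sum_{m~\rm odd}\frac{\ell_N(mx)}{m^2}.$$
For odd $m$ the function $\ell(mx)$ is maximal at $x=1/2$, so the proof of Lemma 1 shows that the global maximizers tend to $1/2$. The two quantities have comparable summands, but they single out different points.

\subsection{What remains open.} Theorem 1 concerns maxima over fixed windows. It does not describe local maxima of $f_N$ that dominate only a window shrinking to a point as $N\to\infty$. We do not know whether a limit of maximizers can have $\mu(x)=3$ exactly. Finally, our results are one-dimensional. They rely on the exact identity \eqref{eta}, and they do not explain the behavior on general manifolds observed in \cite{cms}.

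\end{document}
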